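\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tphi}{\widetilde{\phi}_0}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\init}{\textup{\texttt{init}}}
\newcommand{\pre}{\textup{\texttt{pre}}}

\title{A Short Proof of a Scaling Law for Transfer:\\
How Far Does One Inequality Go?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning trains a network on plentiful source data and then adapts it to a target task. Mikami et al.\ (2021) explained how the target error scales with the two sample sizes by a generalization bound for wide two-layer networks trained with averaged SGD. Their proof rests on a chain of results about finite-width tangent kernels and the variance of SGD. Are these results needed? We give a self-contained proof in under two pages. It consists of an induction that takes the width to infinity and a one-step inequality for a quadratic potential, which is summed twice. The resulting bound is stronger: it has explicit constants and no effective-dimension term. We also resolve a discrepancy. The original proof analyzes a penalty centered at the random initialization, whereas the algorithm it describes centers the penalty at the pre-trained weights. Our proof covers both. For the second center we show that the original inequality is false in general, correct it by changing one term, and find the smoothness threshold below which no such change is needed.
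\end{abstract}

\section{Introduction}

Pre-training is the usual remedy for a shortage of labels. When the pre-training data are synthetic they can be produced in any quantity, so one wants to know what an additional sample is worth. \citet{mikami} observed that the error after fine-tuning is well described by a product of a pre-training factor and a fine-tuning factor. Their main theorem supports this law for wide two-layer networks trained by averaged stochastic gradient descent (ASGD) on noiseless labels. It is stated informally as their Theorem~1 and precisely as their Theorem~2.

Most of the work in their proof is imported from \citet{nitanda}. The network is compared with a recursion in a random reproducing kernel Hilbert space (RKHS) of finite width. A bias--variance bound is quoted for that recursion, and three further propositions relate the random covariance operator to its limit. These tools were built to obtain minimax rates under label noise. What does the noiseless theorem itself require?

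We show that it requires little more than one inequality. Let $\Sigma$ be the integral operator of the neural tangent kernel (NTK), let $\eta$ be the learning rate, and let $\lambda$ be the regularization coefficient. Measure the current error $u$ by $V(u)=\langle u,(\Sigma+\lambda I)^{-1}u\rangle_{L^2}$. Expanding a square shows that one step $u\mapsto u^+$ of kernel SGD satisfies
\begin{equation}\label{eq:intro}
 E\,V(u^+)\le V(u)-\frac{\eta}{2}\|u\|_{L^2}^2+\eta\,\|\text{ridge bias}\|_{L^2}^2 .
\end{equation}
Two telescoping sums turn this into the generalization bound.

The paper makes three contributions.
\begin{itemize}
\item We prove the bound of \citet{mikami} from first principles, under the same assumptions and with several of its terms deleted, for the dynamics that their proof analyzes (Theorem~\ref{thm:bound}). The entire proof is in Appendix~\ref{sec:proof}. It quotes no result on SGD or neural networks.
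\item The same proof handles a penalty centered at the pre-trained weights, with one term of the bound changed. We prove that a change is unavoidable (Proposition~\ref{prop:center}).
\item We recover the scaling law, with the original exponents, for both penalties. The pre-training rate, which was previously quoted, also follows from \eqref{eq:intro}.
\end{itemize}

\section{Related Work}

\paragraph{Scaling laws for transfer}
The law of \citet{mikami} has since been applied to language models \citep{barnett} and materials science \citep{minami}. For linear regression, \citet{wu} studied pre-training and fine-tuning by SGD under covariate shift, and \citet{shabanzadeh} derived scaling laws for ridge regression with a penalty centered at the source estimator. We know of no proof of the theorem of \citet{mikami} other than the original one.

\paragraph{Wide networks}
That a wide network follows kernel dynamics over a fixed horizon is well known \citep{jacot,lee,yang}. So is the explanation that its Hessian is small \citep{chizat,liu}. Proposition~\ref{prop:wide} is an instance of this principle, and we claim no new idea for it. \citet{nitanda} and, for deep networks, \citet{zhou} pass through a finite-width kernel. We go directly to the limiting kernel and obtain $L^2$ control by adding one random test input to the training inputs.

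\paragraph{SGD for least squares}
Telescoping a squared distance and splitting a linear recursion into two runs are standard devices \citep{bach}. Regularized ASGD was analyzed by \citet{dieuleveut}. The quantity $V$, evaluated at the initial error, already occurs in the bound that \citet{mikami} quote from \citet{nitanda}; here it is the potential. \citet{meterez} simplified the sharp analysis of unregularized ASGD by following only the diagonal of the iterate covariance. They use Gaussian features or a fourth-moment condition, neither of which is assumed here. We follow a single scalar.

The closest works concern noiseless labels. \citet{berthier} use powers of $\Sigma$ as potentials for unregularized SGD. They also show that rough features limit its convergence, and the same mechanism drives our counterexample. \citet[Lemma~1]{kahale} bounds the noiseless risk by a constant times the ridge bias, with no effective dimension. His algorithm starts at zero, turns the penalty off after $m$ steps, discards the early iterates, and takes $\lambda\ge\log m/(\eta m)$. We need a warm start, every $\lambda>0$, and the average of all iterates. To control the early iterates we borrow the finite-length argument of {\L}ojasiewicz \citep[see][]{absil}.

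\section{Scaling Laws from a Single Potential}

\subsection{Two centers for the penalty}\label{sec:centers}

A network is pre-trained on $T_0$ samples of a function $\phi_0$ and fine-tuned on $T_1$ samples of $\varphi=\phi_0+\phi_1$. Fine-tuning penalizes the squared distance of the weights from a center. We write \init{} when the center is the random initialization, and \pre{} when it is the pre-trained weights, as in \citet{li}.

\citet{mikami} denote both points by $\Theta^{(0)}$. Their problem setting (Appendix~E.1 there) describes \pre. The reference recursion in their proof (Appendix~E.6) shrinks toward the zero function, and therefore describes \init. The two choices have different wide limits, so we keep the center general throughout.

\subsection{Deduction of the law}

\begin{thm}[Informal]\label{thm:informal}
For either center, with suitable regularization and sufficiently large $T_1$, the fine-tuned network of width $M$ satisfies, with high probability,
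\[
 \textup{expected squared test error}\le K\,(c+T_0^{-\alpha})\,T_1^{-\beta}+\varepsilon_M .
\]
Here $K$ is a constant, $c\ge0$ may be chosen as small as desired, $\varepsilon_M\to0$ as $M\to\infty$, and $\alpha,\beta$ are the exponents of \citet{mikami}.
\end{thm}

The underlying finite-sample bound is Theorem~\ref{thm:bound}, and the exponents are derived in Appendix~\ref{sec:rates}.

\subsection{Insights behind the proof}

Three observations shorten the argument. First, the width is chosen after the sample sizes. Only finitely many kernel values matter, so the scalar law of large numbers replaces all comparisons of operators.

Second, with noiseless labels the second moment of the stochastic gradient of the loss is at most a constant times the current risk. The descent term in \eqref{eq:intro} absorbs it, and no separate variance analysis remains.

Third, $V(u)$ is bounded both by $\|u\|_{L^2}^2/\lambda$ and by the squared RKHS norm of $u$. Fine-tuning starts with an error that has two parts. The pre-training error is small in $L^2$, while $\phi_1$ is bounded in the RKHS. One potential handles both.

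\section{Conclusion and Discussion}

The generalization bound behind the scaling law for transfer follows from a fixed-horizon wide limit and the inequality \eqref{eq:intro}. Its effective-dimension term is unnecessary, and its pre-training bias term depends on where the penalty is centered.

\subsection{Limitations}
\begin{itemize}
\item Labels are noiseless, as in the original theorem. We do not reprove the results of \citet{nitanda} for noisy labels.
\item As in the original theorem, the required width depends on the sample sizes and may be very large.
\item The product form is asymptotic in $T_1$, here as in the original derivation. When the threshold for $T_1$ may depend on $T_0$, this form does not determine $\alpha$. Theorem~\ref{thm:bound} is the more informative statement.
\end{itemize}

\appendix

\section{Details of the Analysis}

\subsection{Problem setting}

All inputs are drawn independently from a distribution $\rho_X$ on $\R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho_X)$, and $|\cdot|$ for the Euclidean norm. The network is
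\[
 g_\Theta(x)=\frac1{\sqrt M}\sum_{m=1}^M a_m\,\sigma(b_m^Tx),\qquad \Theta=(a_m,b_m)_{m=1}^M .
\]
Its initialization $\Theta^\circ$ is the symmetric one that \citet{mikami} take from \citet{nitanda}. The width $M$ is even, $b_1,\dots,b_{M/2}$ are independent and uniform on the unit sphere, and $b_{m+M/2}=b_m$, $a_m=1$, $a_{m+M/2}=-1$ for $m\le M/2$. Thus $g_{\Theta^\circ}=0$.

ASGD with target $f$ and center $\Theta^c$ performs, for $0\le t<T$, the update
\begin{equation}\label{eq:sgd}
 \Theta^{(t+1)}=\Theta^{(t)}-\eta\lambda(\Theta^{(t)}-\Theta^c)
 -\eta\bigl(g_{\Theta^{(t)}}(x_t)-f(x_t)\bigr)\nabla_\Theta g_{\Theta^{(t)}}(x_t),
\end{equation}
and returns the average of $\Theta^{(0)},\dots,\Theta^{(T)}$. It is run twice.
\begin{itemize}
\item Pre-training uses $(f,\eta,\lambda,T)=(\phi_0,\eta_0,\lambda_0,T_0)$ and $\Theta^{(0)}=\Theta^c=\Theta^\circ$. It returns $\overline\Theta_0$.
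\item Fine-tuning uses $(\varphi,\eta_1,\lambda_1,T_1)$, where $\varphi=\phi_0+\phi_1$, and starts at $\overline\Theta_0$. The center is $\Theta^\circ$ under \init{} and $\overline\Theta_0$ under \pre. It returns $\overline\Theta_1$.
\end{itemize}
Throughout, $\eta_i,\lambda_i>0$ and $T_i\ge1$. The symbol $E$ denotes expectation over the inputs, so the risks
\[
 R_0=E\|g_{\overline\Theta_0}-\phi_0\|^2,\qquad R_1=E\|g_{\overline\Theta_1}-\varphi\|^2
\]
are functions of $\Theta^\circ$. We abbreviate $\tau=\eta_1(T_1+1)$.

\subsection{Neural tangent kernel}

With $b$ uniform on the unit sphere, let
\[
 k(x,x')=E_b\bigl[\sigma(b^Tx)\sigma(b^Tx')+x^Tx'\,\sigma'(b^Tx)\sigma'(b^Tx')\bigr],\qquad k_x=k(\cdot,x).
\]
The operator $\Sigma u=E[u(x)k_x]$ on $L^2(\rho_X)$ is positive semidefinite. Denote its nonzero eigenvalues by $\gamma_1\ge\gamma_2\ge\cdots$ and the corresponding orthonormal eigenfunctions by $\psi_\ell$. Under the assumptions below, $k$ is continuous and $\rho_X$ has compact support. On this support we therefore have Mercer's expansion $k_x=\sum_\ell\gamma_\ell\psi_\ell(x)\psi_\ell$. The RKHS $\cH$ has norm $\|u\|_\cH=\|\Sigma^{-1/2}u\|$, and $\|k_x\|_\cH^2=k(x,x)$.

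\subsection{Assumptions}

The assumptions are those of \citet{mikami}.
\begin{enumerate}
\item[(A1)] $\sigma$ is twice differentiable, with $|\sigma''|\le C$, $|\sigma'|\le2$, and $|\sigma(s)|\le1+|s|$ on $\R$.
\item[(A2)] Inputs lie in the closed unit ball and labels lie in $[-1,1]$.
\item[(A3)] For $i=0,1$, the function $\phi_i$ is in the range of $\Sigma^{r_i}$ for some $r_i\in[1/2,1]$.
\item[(A4)] $\gamma_\ell\asymp\ell^{-\xi}$ for some $\xi>1$.
\end{enumerate}
Put $S_i=\|\Sigma^{-r_i}\phi_i\|^2$. Assumptions (A1) and (A2) give $k(x,x)\le8$. Hence $\|\Sigma\|_{op}\le8$ and $\|\phi_i\|_\cH^2\le8S_i$.

\subsection{Generalization bound}

\begin{thm}\label{thm:bound}
Assume (A1)--(A3), and fix $T_i,\eta_i,\lambda_i$ $(i=0,1)$ with $4(6+\lambda_1)\eta_1\le1$. Given $\varepsilon>0$ and $\delta\in(0,1)$, for all sufficiently large $M$ we have, with probability at least $1-\delta$ over $\Theta^\circ$,
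\begin{equation}\label{eq:bound}
 R_1\le\varepsilon+8D+8\lambda_1^{2r_1}S_1+\frac{64}{\lambda_1\tau^2}\Bigl(\frac{R_0}{\lambda_1}+\|\phi_1\|_\cH^2\Bigr).
\end{equation}
Here $D=\lambda_1^{2r_0}S_0$ under \init, and $D=R_0$ under \pre.
\end{thm}

Theorem~2 of \citet{mikami} has the same quantifiers. It also assumes $\lambda_1\le\|\Sigma\|_{op}$ and a rate for $R_0$, and its conclusion is
\begin{align}
 R_1\le{}&\varepsilon+c_0\lambda_1^{2r_0}S_0+c_1\lambda_1^{2r_1}S_1\notag\\
 &+\Bigl(\frac{c_2}{T_1+1}+\frac{c_3}{\lambda_1\tau^2}\Bigr)
 \Bigl(\frac{R_0(1+S_0)}{\lambda_1}+\lambda_1^{2r_1-1}\|\phi_0\|^2+\|\phi_1\|_\cH^2\Bigr)\notag\\
 &+\frac{c_4}{T_1+1}\bigl(1+\|\varphi\|_\cH^2+24\|\Sigma^{-r_0}\varphi\|^2\bigr)\,
 \mathrm{Tr}\bigl[\Sigma(\Sigma+\lambda_1I)^{-1}\bigr]\label{eq:original}
\end{align}
with universal constants $c_i$. Under \init, our bound \eqref{eq:bound} gives \eqref{eq:original} with
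\[
 c_0=c_1=8,\qquad c_3=64,\qquad c_2=c_4=0 .
\]
The status of \eqref{eq:original} under \pre{} is described by the next proposition. It is proved in Appendix~\ref{sec:center} and is not used for Theorems~\ref{thm:informal} and~\ref{thm:bound}.

\begin{prop}\label{prop:center}
Assume (A1)--(A4) and use the center \pre. Pre-train with the coefficient $\lambda_0=T_0^{-\xi/(2r_0\xi+1)}$ of \citet{mikami} and with $4(6+\lambda_0)\eta_0\le1$.
\begin{enumerate}
\item[(a)] If $r_0\le1-\frac1{2\xi}$ or $\lambda_1\ge\lambda_0$, then Theorem~\ref{thm:bound} holds with $D=K\lambda_1^{2r_0}S_0$, and so \eqref{eq:original} holds with $c_0=8K$. The constant $K$ depends only on $\xi$ and the constants in (A4).
\item[(b)] Let $r_0>1-\frac1{2\xi}$, let $\rho_X$ be uniform on the unit sphere, and let $\phi_0\ne0$ and $\phi_1=0$. For every $T_0$ and all constants $c_0,\dots,c_4$, the conclusion \eqref{eq:original} fails for some admissible $\lambda_1,\eta_1,T_1,\varepsilon$. Instances satisfying these hypotheses exist.
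\end{enumerate}
\end{prop}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{sec:proof}

\subsubsection{Passage to the reference ASGD}

On the same inputs as \eqref{eq:sgd}, run the recursion in $\cH$
\begin{equation}\label{eq:ref}
 g^{(t+1)}=g^{(t)}-\eta\lambda(g^{(t)}-g^c)-\eta\bigl(g^{(t)}(x_t)-f(x_t)\bigr)k_{x_t},
 \qquad \bar g=\frac1{T+1}\sum_{t=0}^Tg^{(t)} .
\end{equation}
Reference pre-training has $g^{(0)}=g^c=0$, and we call its output $\tphi$. Reference fine-tuning starts at $\tphi$, with $g^c=0$ under \init{} and $g^c=\tphi$ under \pre; we call its output $\widetilde\varphi$. The risks $\tR_0=E\|\tphi-\phi_0\|^2$ and $\tR_1=E\|\widetilde\varphi-\varphi\|^2$ depend on neither $M$ nor $\Theta^\circ$.

\begin{prop}\label{prop:wide}
For fixed $T_i,\eta_i,\lambda_i$, we have $R_0\to\tR_0$ and $R_1\to\tR_1$ in probability as $M\to\infty$.
\end{prop}

\begin{proof}
The constants in $O(\cdot)$ below are nonrandom and independent of $M$. Let $z_1,\dots,z_N$ list the $T_0+T_1$ training inputs, followed by an independent test input $z_N$. Put $J_i=\nabla_\Theta g_{\Theta^\circ}(z_i)$. Given the inputs, $J_i^TJ_j$ is an average of $M/2$ independent variables in $[-8,8]$ with mean $k(z_i,z_j)$. Therefore
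\[
 \Delta=M^{-1/2}+\max_{i,j}|J_i^TJ_j-k(z_i,z_j)|
 \quad\text{satisfies}\quad \Delta\le17,\qquad E_{\Theta^\circ}E\Delta^2=O(1/M).
\]
Say that $\Theta$ \emph{tracks} $g$ if, for some coefficients $\omega_i=O(1)$,
\[
 g=\sum_i\omega_ik_{z_i},\qquad \Theta=\Theta^\circ+\sum_i\omega_iJ_i+O(\Delta).
\]
In that case $|\Theta-\Theta^\circ|=O(1)$. The Hessian of $\Theta\mapsto g_\Theta(z_j)$ is block diagonal, and the block of unit $m$ has norm at most $(2+C|a_m|)/\sqrt M$. So the Hessian has norm $O(M^{-1/2})$ on the segment from $\Theta^\circ$ to $\Theta$. Since $g_{\Theta^\circ}=0$, Taylor's formula gives
\begin{equation}\label{eq:track}
 \nabla_\Theta g_\Theta(z_j)=J_j+O(\Delta),\qquad
 g_\Theta(z_j)=J_j^T(\Theta-\Theta^\circ)+O(\Delta)=g(z_j)+O(\Delta).
\end{equation}
As $g(z_j)-f(z_j)=O(1)$, it follows that
\[
 \bigl(g_\Theta(z_j)-f(z_j)\bigr)\nabla_\Theta g_\Theta(z_j)=\bigl(g(z_j)-f(z_j)\bigr)J_j+O(\Delta).
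\]
Compare \eqref{eq:sgd} with \eqref{eq:ref}: if $\Theta^{(t)}$ tracks $g^{(t)}$ and $\Theta^c$ tracks $g^c$, then $\Theta^{(t+1)}$ tracks $g^{(t+1)}$. Averaging also preserves tracking, and $\Theta^\circ$ tracks $0$. The number of steps is fixed, so by induction $\overline\Theta_0$ tracks $\tphi$ and $\overline\Theta_1$ tracks $\widetilde\varphi$. Now \eqref{eq:track} at the test input and the triangle inequality give
\[
 E_{\Theta^\circ}\bigl(R_i^{1/2}-\tR_i^{1/2}\bigr)^2=O(E_{\Theta^\circ}E\Delta^2)=O(1/M),\qquad i=0,1.\qedhere
\]
\end{proof}

\subsubsection{Convergence of the reference ASGD}

Let $A=\Sigma+\lambda I$, $B=\lambda A^{-1}$, and $V(u)=\langle u,A^{-1}u\rangle$. Comparing eigenvalues gives
\begin{equation}\label{eq:spectral}
 V(u)\le\|u\|^2/\lambda,\qquad V(u)\le\|u\|_\cH^2,\qquad
 \|Bu\|\le\lambda^r\|\Sigma^{-r}u\|\quad(0\le r\le1),
\end{equation}
the last because $\lambda^{1-r}\gamma^r\le\gamma+\lambda$. In particular $V(k_x)\le8$.

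\begin{prop}\label{prop:kernel}
If $4(6+\lambda)\eta\le1$ and $f,g^{(0)},g^c\in\cH$ are nonrandom, then \eqref{eq:ref} satisfies
\[
 E\|\bar g-f\|^2\le4\|B(g^c-f)\|^2+\frac{32\,V(g^{(0)}-f)}{\lambda\eta^2(T+1)^2}.
\]
\end{prop}

\begin{proof}
With $h=g^c-f$, the error $u_t=g^{(t)}-f$ evolves by
\begin{equation}\label{eq:error}
 u^+=u-\eta\lambda(u-h)-\eta\,u(x)k_x,\qquad x\sim\rho_X.
\end{equation}

\emph{One step.} Fix any $u,h\in\cH$. The mean of $u^+$ is $u-\eta A(u-Bh)$. Its variance in the Hilbert norm $V^{1/2}$ is at most $\eta^2E[u(x)^2V(k_x)]\le8\eta^2\|u\|^2$. The step-size condition gives $\eta\|A\|_{op}\le1$ and $8\eta\le1/2$, so
\begin{align}
 E\,V(u^+)&\le V(u)-2\eta\langle u,u-Bh\rangle+\eta^2\langle u-Bh,A(u-Bh)\rangle+8\eta^2\|u\|^2\notag\\
 &\le V(u)-2\eta\langle u,u-Bh\rangle+\eta\|u-Bh\|^2+\tfrac\eta2\|u\|^2\notag\\
 &=V(u)-\tfrac\eta2\|u\|^2+\eta\|Bh\|^2 .\label{eq:step}
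\end{align}

The update \eqref{eq:error} is linear in $(u,h)$. Hence $u_t=w_t+v_t$, where $w_t$ follows \eqref{eq:error} from $w_0=0$, and $v_t$ follows it from $v_0=u_0$ with $h$ replaced by $0$. Continue both runs for one extra step. Bars denote averages over $0\le t\le T$.

\emph{First sum.} Summing \eqref{eq:step} along $w_t$ gives $\sum_{t=0}^TE\|w_t\|^2\le2(T+1)\|Bh\|^2$. By convexity, $E\|\bar w\|^2\le2\|Bh\|^2$.

\emph{Second sum.} Put $p_t=(E\,V(v_t))^{1/2}$ and $q_t=(E\|v_t\|^2)^{1/2}$. By \eqref{eq:step} with $h=0$, the sequence $p_t$ is nonincreasing, and by \eqref{eq:spectral} we have $p_t\le q_t/\sqrt\lambda$. Thus
\[
 \frac\eta2q_t^2\le p_t^2-p_{t+1}^2\le2p_t(p_t-p_{t+1})\le\frac{2q_t}{\sqrt\lambda}(p_t-p_{t+1}).
\]
It follows that $q_t\le4(p_t-p_{t+1})/(\eta\sqrt\lambda)$, which is also true when $q_t=0$. By the triangle inequality,
\[
 (E\|\bar v\|^2)^{1/2}\le\frac1{T+1}\sum_{t=0}^Tq_t\le\frac{4\,V(u_0)^{1/2}}{\eta\sqrt\lambda\,(T+1)}.
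\]
The claim follows from $\|\bar g-f\|^2\le2\|\bar w\|^2+2\|\bar v\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Take $\lambda=\lambda_1$ in $B$ and $V$. Since $\varphi=\phi_0+\phi_1$, \eqref{eq:spectral} gives
\begin{align*}
 \|B(g^c-\varphi)\|^2&\le2\|B(g^c-\phi_0)\|^2+2\lambda_1^{2r_1}S_1,\\
 V(\tphi-\varphi)&\le2\|\tphi-\phi_0\|^2/\lambda_1+2\|\phi_1\|_\cH^2 .
\end{align*}
Apply Proposition~\ref{prop:kernel} to fine-tuning, conditionally on the pre-training inputs, and then average over them. With $\tD=E\|B(g^c-\phi_0)\|^2$, we get
\begin{equation}\label{eq:refbound}
 \tR_1\le8\tD+8\lambda_1^{2r_1}S_1+\frac{64}{\lambda_1\tau^2}\Bigl(\frac{\tR_0}{\lambda_1}+\|\phi_1\|_\cH^2\Bigr).
\end{equation}
By \eqref{eq:spectral}, $\tD\le\lambda_1^{2r_0}S_0$ under \init{} and $\tD\le\tR_0$ under \pre. No coefficient depends on $M$. For large $M$, Proposition~\ref{prop:wide} therefore lets us replace $\tR_0,\tR_1$ by $R_0,R_1$ at a total cost of $\varepsilon$, with probability at least $1-\delta$.
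\end{proof}

\subsection{Convergence rates}\label{sec:rates}

We now make Theorem~\ref{thm:informal} precise. Set
\[
 r=\min\{r_0,r_1\},\qquad \nu=\frac r{r+1},\qquad \alpha_0=\frac{2r_0\xi}{2r_0\xi+1}.
\]
Take $\lambda_0=T_0^{-\xi/(2r_0\xi+1)}$, a constant $\eta_0\le1/28$, and $\eta_1=\min\{T_1^{-\zeta},1/28\}$ with $0\le\zeta<1$. The step-size conditions hold whenever $\lambda_1\le1$, and $\tau\ge T_1^{1-\zeta}/28$. By Proposition~\ref{prop:wide} it suffices to bound the reference risks. Below, $K$ denotes constants independent of $T_0$, $T_1$, and $c$.

\paragraph{Pre-training.}
Apply Proposition~\ref{prop:kernel} with $g^{(0)}=g^c=0$. Using \eqref{eq:spectral} and $\lambda_0\ge1/T_0$, we obtain
\begin{equation}\label{eq:pretrain}
 \tR_0\le4\lambda_0^{2r_0}S_0+\frac{32\|\phi_0\|_\cH^2}{\eta_0^2T_0}\le(4+256\eta_0^{-2})\,S_0\,T_0^{-\alpha_0}.
\end{equation}
This is the rate that \citet{mikami} quote from \citet{nitanda}.

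\paragraph{Fine-tuning under \init.}
Fix $c\in[0,1]$ and put $R_*=\max\{c^{1/\nu},T_0^{-\alpha_0}\}$. For $\lambda_1\le R_*$, \eqref{eq:refbound} and \eqref{eq:pretrain} give
$\tR_1\le K(\lambda_1^{2r}+R_*\lambda_1^{-2}\tau^{-2})$.
Following \citet{mikami}, balance the two terms by $\lambda_1=(R_*/\tau^2)^{1/(2r+2)}$. This is at most $R_*$ once $\tau\ge R_*^{-r-1/2}$, and then
\[
 \tR_1\le K(R_*/\tau^2)^\nu\le K\,(c+T_0^{-\alpha_0\nu})\,T_1^{-2\nu(1-\zeta)} .
\]
These are the exponents in the first two rows of their Table~1, now for every $\zeta\in[0,1)$. If $c>0$, the threshold for $T_1$ can be chosen independently of $T_0$.

\paragraph{Either center, and the remaining exponents.}
The other two rows have $\beta=2r/(2r+1)$ and $\alpha=\alpha_0\beta$, for $\zeta\le r/(2r+1)$. Thus all four rows satisfy $\alpha\le1$ and $\beta\le1-\zeta$, and one estimate covers them all.

Fix $T_0$. The function $\tphi$ is a finite combination of the $k_{z_i}$ with bounded coefficients, so $\tphi-\varphi$ and $h=g^c-\varphi$ are bounded in $\cH$. By dominated convergence,
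\[
 \frac{E\|Bh\|^2}{\lambda_1}=\sum_\ell\frac{\lambda_1\gamma_\ell}{(\gamma_\ell+\lambda_1)^2}\cdot\frac{E\langle h,\psi_\ell\rangle^2}{\gamma_\ell}\longrightarrow0\qquad(\lambda_1\to0).
\]
For a constant $L$ and $\lambda_1=L/\tau$, Proposition~\ref{prop:kernel} therefore gives
\[
 \limsup_{T_1\to\infty}\tau\tR_1\le32\,E\|\tphi-\varphi\|_\cH^2/L .
\]
Taking $L$ large in terms of $T_0$, we get $\tR_1\le T_0^{-1}T_1^{-(1-\zeta)}\le T_0^{-\alpha}T_1^{-\beta}$ for all large $T_1$. This proves Theorem~\ref{thm:informal} for both centers.

\section{Penalty Centered at the Pre-trained Weights}\label{sec:center}

Here we prove Proposition~\ref{prop:center}. Both parts come from an exact formula for $\tD=E\|B(\tphi-\phi_0)\|^2$, where $B=\lambda_1(\Sigma+\lambda_1I)^{-1}$.

Let $u_t=g^{(t)}-\phi_0$ be the error of reference pre-training. Put $A_0=\Sigma+\lambda_0I$ and $G=I-\eta_0A_0$, so that $0\preceq G\preceq I$. Then
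\[
 g^{(t+1)}=Gg^{(t)}+\eta_0\Sigma\phi_0+\eta_0e_t,\qquad e_t=\Sigma u_t-u_t(x_t)k_{x_t},
\]
and the $e_t$ are martingale differences. Hence $Eu_t=-F_t\phi_0$, where $F_t=I-(I-G^t)A_0^{-1}\Sigma$ is a function of $\Sigma$ with eigenvalues in $(0,1]$. Let $\bar F$ be the average of $F_0,\dots,F_{T_0}$. Unrolling the recursion and using the orthogonality of martingale differences, we obtain
\begin{equation}\label{eq:D}
 \tD=\|B\bar F\phi_0\|^2+\frac1{(T_0+1)^2}\sum_{t=0}^{T_0-1}E\|BQ_te_t\|^2,
 \qquad Q_t=\eta_0\sum_{j=0}^{T_0-1-t}G^j\preceq A_0^{-1}.
\end{equation}
We also use
\[
 \cN(\mu):=E\|(\Sigma+\mu I)^{-1}k_x\|^2=\sum_\ell\frac{\gamma_\ell^2}{(\gamma_\ell+\mu)^2}\asymp\mu^{-1/\xi}\qquad(0<\mu\le1),
\]
which follows from (A4) by splitting the sum at $\ell=\mu^{-1/\xi}$.

\paragraph{Part (a).}
The first term of \eqref{eq:D} is at most $\lambda_1^{2r_0}S_0$. For the second, write
\[
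 u_{t+1}=\bigl[(1-\eta_0\lambda_0)u_t-\eta_0\langle u_t,k_{x_t}\rangle_\cH\, k_{x_t}\bigr]-\eta_0\lambda_0\phi_0 .
\]
The map in brackets is self-adjoint on $\cH$, with spectrum in $[0,1-\eta_0\lambda_0]$. By induction $\|u_t\|_\cH\le\|\phi_0\|_\cH$, so $u_t(x)^2\le8\|\phi_0\|_\cH^2\le64S_0$. With $\mu=\min\{\lambda_0,\lambda_1\}$, this gives
\[
 E\|BQ_te_t\|^2\le64S_0\sum_\ell\frac{\lambda_1^2\gamma_\ell^2}{(\gamma_\ell+\lambda_1)^2(\gamma_\ell+\lambda_0)^2}
 \le64S_0\Bigl(\frac\mu{\lambda_0}\Bigr)^2\cN(\mu).
\]
Since $1/T_0=\lambda_0^{2r_0+1/\xi}$, the second term of \eqref{eq:D} is at most a constant times
\[
 S_0\,\mu^{2r_0}(\mu/\lambda_0)^{2-1/\xi-2r_0}.
\]
Under either hypothesis of (a), this is at most $\lambda_1^{2r_0}S_0$. Insert the resulting bound on $\tD$ in \eqref{eq:refbound} and apply Proposition~\ref{prop:wide}.

\paragraph{Part (b).}
By rotation invariance, $\|Bk_x\|^2=\lambda_1^2\cN(\lambda_1)$ for every $x$ on the sphere. Hence
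\[
 E\|Be_t\|^2=\lambda_1^2\cN(\lambda_1)E\|u_t\|^2-E\|B\Sigma u_t\|^2\ge\lambda_1^2\bigl(\cN(\lambda_1)-1\bigr)E\|u_t\|^2,
\]
and $E\|u_t\|^2\ge\|F_t\phi_0\|^2>0$. Keep only the term $t=T_0-1$ of \eqref{eq:D}, for which $Q_t=\eta_0I$. For some $\kappa>0$ independent of $\lambda_1$, we get
\begin{equation}\label{eq:lower}
 \tD\ge\kappa\lambda_1^{2-1/\xi}\qquad\text{for all small }\lambda_1.
\end{equation}

Now fix admissible $\lambda_1,\eta_1$ and put $h=\tphi-\phi_0$. Conditionally on pre-training, the mean fine-tuning error follows the strict contraction $u\mapsto u-\eta_1(\Sigma+\lambda_1I)(u-Bh)$. It converges to $Bh$, and so does its time average. Jensen's inequality and Fatou's lemma give $\liminf_{T_1\to\infty}\tR_1\ge\tD$.

Suppose that \eqref{eq:original} held for all admissible parameters. Letting $M\to\infty$ by Proposition~\ref{prop:wide}, then $\varepsilon\to0$, and then $T_1\to\infty$, we would obtain $\tD\le c_0\lambda_1^{2r_0}S_0$. Since $2r_0>2-1/\xi$, this contradicts \eqref{eq:lower} for small $\lambda_1$.

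\paragraph{An instance of (b).}
Let $d=2$, and define $\sigma$ on $[-1,1]$ by
\[
 \sigma(0)=0,\qquad \sigma'(\cos\theta)=\sum_{m\in\mathbb Z}(1+|m|)^{-4}e^{im\theta}.
\]
The Chebyshev polynomial of degree $m$ has derivative bounded by $m^2$ on $[-1,1]$, so $\sigma$ is $C^2$ there. Extend it to a compactly supported $C^2$ function on $\R$. The derivative of $\sigma(\cos\theta)$ is $-\sin\theta\,\sigma'(\cos\theta)$, so the Fourier coefficients $s_m$ of $\sigma(\cos\theta)$ are $O(|m|^{-5})$. For the uniform distribution on the circle, $\Sigma$ is a convolution, and its eigenvalue at $e^{im\theta}$ is
\[
 |s_m|^2+\tfrac12\bigl[(1+|m-1|)^{-8}+(1+|m+1|)^{-8}\bigr]\asymp(1+|m|)^{-8}.
\]
Thus (A4) holds with $\xi=8$. Multiplying $\sigma$ by a small positive constant preserves this and ensures (A1). The eigenfunction $\phi_0\equiv1$ satisfies (A2), and it satisfies (A3) with $r_0=1$. With $\eta_0=1/28$, \eqref{eq:pretrain} shows that the pre-training hypothesis of the original theorem holds as well. \qed

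\end{document}
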